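# Root-$n$ Estimation in Binary Choice Panels with Fixed Effects: A Classification of Analytic Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary choice panel, each of $n$ individuals gives $T$ binary responses. Response $t$ equals one with probability $F(x_t^\top\theta^*+\alpha)$, where the fixed effect $\alpha$ may depend arbitrarily on the covariates. Chamberlain showed that for $T=2$ only the logistic distribution function permits estimation of $\theta^*$ at rate $n^{-1/2}$. Further examples are known for $T\ge3$, and it has remained open which links work for some finite $T$. We settle this question for real-analytic links. Each link has a threshold $\tau(F)\in\{2,3,\dots,\infty\}$. The parametric rate is impossible when $T<\tau$, the information can be positive as soon as $T\ge\tau$, and the rate is attained uniformly over the fixed effects when $T\ge4\tau$. The threshold is finite exactly when $F$ is a rational function along a one-parameter subgroup of a commutative algebraic group. For non-oscillating links, this means that $F$ is a ratio of two exponential polynomials. With the de-biased scores that Chowdhury, Zhou and Natarajan designed for privatized preference labels, our estimator keeps its rate in $n$ under randomized response.

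## 1 Introduction

Repeated binary responses from the same person arise in labor economics, educational testing and preference annotation. People differ in unobserved ways, and the usual remedy is to give each person an intercept. With few responses per person these intercepts cannot be estimated, and maximum likelihood is generally inconsistent even for the shared parameter. This is the incidental parameter problem [NS48].

**The logistic exception:** For the logistic link, conditioning on the number of positive responses removes the intercept [Ras60]. Chamberlain [Cha10] proved that with two periods no other smooth error distribution has positive information throughout the parameter space. Johnson [Joh04] and Davezies, D'Haultfœuille and Mugnier [DDM23] found that longer panels behave differently. If the odds $F/(1-F)$ are a sum of $k$ exponentials, then $k+1$ periods give a moment condition free of the intercept. This leaves the following question.

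*For which links does some finite number of periods allow $\sqrt n$-consistent estimation?*

**De-biased scores:** Our moment conditions resemble an idea in private reward estimation. Chowdhury, Zhou and Natarajan [CZN23] observe logistic labels through randomized response, which destroys the logistic form of the likelihood. They weight the two outcomes by signed functions of the noisy label, whose means equal the clean probabilities up to a common factor. Their model has no fixed effects. Our scores depend on several labels of one person, and the common factor depends on that person's intercept. It turns out that the parametric rate is possible for some $T$ exactly when such scores exist.

**Our contributions:** For every real-analytic link we prove the following.

**(1)** If $T<\tau(F)$, the information is zero and the minimax error is of larger order than $n^{-1/2}$ (Theorem 3.1).

**(2)** If $T\ge\tau(F)$, the de-biased scores are informative about every direction of $\theta^*$, including its scale (Theorem 4.2).

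**(3)** If $T\ge4\tau(F)$, an estimator built from these scores has error $O(n^{-1/2})$, uniformly over the law of the fixed effects (Theorem 4.4).

**(4)** We determine all links with $\tau(F)<\infty$ (Theorems 5.1 and 5.2). They include every finite mixture of logistic laws. They exclude the probit, complementary log-log and Student links.

**Related work.** Moment functions orthogonal to the conditional likelihood are the subject of functional differencing [Bon12]. Honoré and Weidner [HW20] prove that such functions exist in logistic-type models by counting dimensions, and we use the same count. Our lower bound follows the perturbation argument of [Cha10]. To our knowledge, the classification is new, as is the proof that moment conditions, once they exist, always yield the parametric rate in a long enough panel. Appendix A gives further references.

## 2 Preliminaries

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_T)\in(\mathbb R^d)^T$ and $Y\in\{0,1\}^T$. Given $X=x$, an unobserved $\alpha$ is drawn from $G(\cdot\mid x)$. Given $(X,\alpha)$, the labels are independent and
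$$\mathbb P[Y_t=1\mid X,\alpha]=F(X_t^\top\theta^*+\alpha).$$
The link $F$ is known and $G$ is unknown. We write $P_{\theta,G}$ for the law of $(X,Y)$ and $x\theta=(x_t^\top\theta)_t$ for the vector of indices.

**Assumption 2.1 (Link).** $F:\mathbb R\to(0,1)$ is real-analytic and strictly increasing, and $F'$ is bounded.

The limits of $F$ need not be $0$ and $1$, so known misclassification is allowed.

**Assumption 2.2 (Boundedness).** (a) $\theta^*$ lies in a compact set $\Theta\subset\mathbb R^d\setminus\{0\}$ with nonempty interior. (b) $X$ has a density and $\|X_t\|\le L$. (c) For a fixed $A>0$, $G$ lies in the class $\mathcal G$ of kernels with $G([-A,A]\mid x)\ge1/2$ for all $x$.

Part (c) prevents the intercepts from escaping to infinity, where the labels carry no information.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We measure the information in a unit direction $u$ by
$$I(\theta,G;u)=\liminf_{r\to0}\ r^{-2}\inf_{G'}H^2(P_{\theta+ru,G'},P_{\theta,G}),$$
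where $G'$ ranges over all kernels.

For $p\in\mathbb R^T$, let $v(p)=(\prod_{t\in S}p_t)_{S\subseteq[T]}$ be the vector of multilinear monomials. For $c\in\mathbb R^T$, write $F(\alpha+c)=(F(\alpha+c_t))_t$ and $\phi(\alpha;c)=v(F(\alpha+c))$. Then
$$\mathbb E[v(Y)\mid X,\alpha]=\phi(\alpha;X\theta^*).$$

**Definition 2.3 (Threshold).** The space of *relations* at $c$ is
$$\mathcal R(c)=\{\nu\in\mathbb R^{2^T}:\langle\nu,\phi(\alpha;c)\rangle=0\text{ for all }\alpha\in\mathbb R\}.$$
We call $c$ *free* if $\mathcal R(c)=\{0\}$. The threshold $\tau(F)$ is the least $T$ for which no $c\in\mathbb R^T$ is free. It is infinite if there is no such $T$.

**Remark 2.4.** We have $\tau\ge2$, and $\mathcal R(c+a\mathbf 1)=\mathcal R(c)$ for all $a\in\mathbb R$. By analyticity, $\mathcal R(c)$ is the kernel of
$$\Gamma(c)=\int_0^1\phi(\alpha;c)\phi(\alpha;c)^\top d\alpha .$$
Since $\det\Gamma$ is analytic, almost every $c\in\mathbb R^T$ is free when $T<\tau$.

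Sections 3 and 4 treat panels below and above the threshold. Section 5 determines when the threshold is finite.

## 3 Short Panels: Lower Bound on Estimation Error

**Theorem 3.1 (Zero information).** Let Assumptions 2.1 and 2.2 hold and let $T<\tau(F)$. If $G\in\mathcal G$ and each $G(\cdot\mid x)$ is non-atomic, then $I(\theta,G;u)=0$ for all $\theta\in\Theta$ and all $u$. Moreover,
$$\lim_{n\to\infty}\sqrt n\ \inf_{\hat\theta}\sup_{\theta^*\in\Theta,\,G\in\mathcal G}\mathbb E\|\hat\theta-\theta^*\|=\infty .$$

The theorem does not exclude slower rates. For example, the direction of $\theta^*$ can be identified from ties between indices [Man87].

**Proof summary.** At a free index vector, a small reweighting of $G$ can move the law of $Y$ in any direction. It can therefore cancel a small change in $\theta$ exactly. The probability of the covariates where this fails tends to zero with the size of the change. Appendix B has the details.

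## 4 Long Panels: Upper Bound on Estimation Error

Suppose now that $\tau=\tau(F)$ is finite. We take up three questions.

**(1)** *What replaces the de-biased labels of the logistic model?*

**(2)** *Are the resulting moment conditions informative about $\theta^*$?*

**(3)** *Can one estimator work for every law of the fixed effects?*

### 4.1 The Logistic Link under Randomized Response

Let $\sigma(z)=1/(1+e^{-z})$. Randomized response [War65] reports $\widetilde Y_t=Y_t$ with probability $\sigma(\epsilon)$ and flips the label otherwise. This makes each label $\epsilon$-locally private. Put
$$\rho=\frac{e^\epsilon-1}{e^\epsilon+1},\qquad \widehat Y_t=\frac{\widetilde Y_t-(1-\sigma(\epsilon))}{\rho}.$$
Up to the factor $\rho$, the loss of [CZN23] is the logistic loss with the signed weights $\widehat Y_t$ and $1-\widehat Y_t$.

The flips are independent, so $\mathbb E[v(\widehat Y)\mid Y]=v(Y)$. For $F=\sigma$ and $c=X\theta^*$, the statistic
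$$e^{c_2}\widehat Y_1(1-\widehat Y_2)-e^{c_1}(1-\widehat Y_1)\widehat Y_2$$
therefore has conditional mean zero for every $\alpha$. This uses only the ratio of the means of the two weights. We now look for scores with a prescribed ratio of means under a general link. Unperturbed labels correspond to $\rho=1$.

### 4.2 Scores Tailored to the Link

**Lemma 4.1 (De-biased scores).** Let $c'\in\mathbb R^{\tau-1}$ be free, let $y\in\mathbb R$, and let $0\ne\nu\in\mathcal R(c',y)$. Write $\langle\nu,v(p)\rangle=p_\tau Q(p')-P(p')$, where $p'=(p_1,\dots,p_{\tau-1})$. Then $\alpha\mapsto Q(F(\alpha+c'))$ is not identically zero, and
$$P(F(\alpha+c'))=F(\alpha+y)\,Q(F(\alpha+c'))\quad\text{for all }\alpha. \tag{1}$$

*Proof.* Equation (1) restates that $\nu$ is a relation. If $Q(F(\alpha+c'))$ vanished identically, so would $P(F(\alpha+c'))$. Freeness would then give $P=Q=0$, and hence $\nu=0$. ∎

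Thus $P$ and $Q-P$, evaluated on $\tau-1$ labels, are signed scores for the two outcomes at index $y$. Their means are the true probabilities times a common factor.

We need relations that vary analytically with $c\in\mathbb R^\tau$. Let $r_0<2^\tau$ be the largest rank of $\Gamma(c)$, and call $c$ *regular* if it attains this rank. Define $\chi_c$ and $N(c)$ by
$$\det(\lambda I-\Gamma(c))=\lambda^{2^\tau-r_0}\chi_c(\lambda),\qquad N(c)=\chi_c(\Gamma(c)).$$
The matrix $N$ is analytic on $\mathbb R^\tau$. Every nonzero eigenvalue of $\Gamma(c)$ is a root of $\chi_c$. Hence
$$N(c)=\chi_c(0)\,\Pi(c),\qquad N(c)\phi(\alpha;c)=0, \tag{2}$$
where $\Pi(c)$ is the orthogonal projection onto $\mathcal R(c)$.

We have $\chi_c(0)\ne0$ exactly at the regular points. These form an open set with null complement, which is invariant under $c\mapsto c+a\mathbf 1$. By (2), the vector $N(X\theta^*)v(\widehat Y)$, computed on any $\tau$ periods, has conditional mean zero.

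**Theorem 4.2 (Positive information).** Let Assumptions 2.1 and 2.2 hold and let $T\ge\tau(F)$. If $G$ has compact support and does not depend on $x$, then $I(\theta,G;u)>0$ for all $\theta\in\Theta$ and all unit $u$.

The competing kernels $G'$ in the definition of $I$ remain unrestricted.

The difficult direction is the scale of $\theta$. If the relations could not detect scale, all dilations $y\mapsto F(\alpha+sy)$ would be ratios of functions from one finite-dimensional space. We show that this forces $F$ to be rational, which is impossible for a bounded increasing function. The proof is in Appendix C.

**Comparison with Lower Bound.** Let $\alpha$ be uniform on $[-A,A]$ and independent of $X$. Theorems 3.1 and 4.2 both apply to this law, so the information is positive if and only if $T\ge\tau(F)$.

### 4.3 An Estimator for All Fixed Effects

At a wrong parameter, the conditional mean of a moment function may change sign with $\alpha$, and some $G$ may average it to zero. We prevent this by using further labels as instruments. When their covariates nearly repeat the original ones, a suitable product has a conditional mean close to a sum of squares.

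**Assumption 4.3 (Coverage).** The support of $X$ contains $\mathcal B^T$ for some open ball $\mathcal B\subset\mathbb R^d$.

Split the first $4\tau$ periods into four blocks $(X^{(j)},\widehat Y^{(j)})$ of length $\tau$, and put
$$m(\theta)=\begin{pmatrix}N(X^{(1)}\theta)\,v(\widehat Y^{(1)})\\ N(X^{(2)}\theta)\,v(\widehat Y^{(2)})\end{pmatrix},\qquad Z=\begin{pmatrix}v(\widehat Y^{(3)})\\ v(\widehat Y^{(4)})\end{pmatrix},\qquad W=(\widehat Y_1-\widehat Y_2)(X_1-X_2).$$
Let $\mathbb E_n$ denote the average over individuals. Given open sets $U_1,\dots,U_J$, let $\hat\theta$ minimize over $\Theta$ the loss
$$\widehat\ell(\theta)=\sum_{j=1}^J\big\|\mathbb E_n[\mathbf 1\{X\in U_j\}\,m(\theta)Z^\top]\big\|_F+\big(-\theta^\top\mathbb E_nW\big)_+ . \tag{3}$$
The last term fixes the sign of $\theta$.

**Theorem 4.4 (Estimation error of $\hat\theta$).** Let Assumptions 2.1, 2.2 and 4.3 hold and let $T\ge4\tau(F)$. There are sets $U_1,\dots,U_J$, depending only on $F,\Theta,A,L,\mathcal B$, with the following property. For all $\theta^*\in\Theta$, $G\in\mathcal G$, $\epsilon\in(0,\infty]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
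$$\|\hat\theta-\theta^*\|\le C\rho^{-2\tau}\sqrt{\frac{\log(2/\delta)}{n}} .$$
The constant $C$ depends only on $F,\Theta,A,L,\mathcal B$ and the law of $X$.

**Cost of Privacy.** Randomized response changes the constant, but it changes neither the rate in $n$ nor the threshold. It replaces $F$ by an affine function of $F$, which leaves the span of the coordinates of $\phi$ unchanged.

**Remark 4.5 (Point identification).** The proofs also cover covariates with finite support. If $T<\tau$, a given interior point of $\Theta$ fails to be locally identified for almost every choice of support points. If $T\ge4\tau$, every $\theta^*\in\Theta$ is identified whenever the support meets each $U_j$ and its differences $x_1-x_2$ span $\mathbb R^d$. So identification on an open set of finite designs is possible for some $T$ exactly when $\tau<\infty$.

## 5 The Threshold: Classification of Links

**Theorem 5.1 (Classification).** Under Assumption 2.1, the following are equivalent.

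1. $\tau(F)<\infty$.
2. There is a finite-dimensional space $E$ of real meromorphic functions on $\mathbb R$ such that every translate of $F$ is a ratio of two elements of $E$.
3. $F=R\circ g$, where $R$ is a rational function on a connected commutative algebraic group $\mathbb G$ over $\mathbb R$, and $g:\mathbb R\to\mathbb G(\mathbb R)$ is an analytic homomorphism with Zariski-dense image.

In case 2, $\tau(F)\le T$ whenever $2^T>\binom{T+\dim E-1}{T}$.

The logistic link comes from the multiplicative group, with $g(x)=e^x$. Compact groups occur too. For instance, $\sigma(x)+\frac14\sigma'(x)\sin x$ is a link with finite threshold, and the sine can be replaced by a Jacobi elliptic sine.

Excluding such oscillation gives an elementary answer. Call $F$ *non-oscillating* if every polynomial in finitely many translates of $F$ either vanishes identically or has finitely many real zeros.

**Theorem 5.2 (Non-oscillating links).** Let $F$ satisfy Assumption 2.1 and be non-oscillating. Then $\tau(F)<\infty$ if and only if
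$$F(x)=\frac{\sum_{j=1}^kp_j(x)e^{\lambda_jx}}{\sum_{j=1}^kq_j(x)e^{\lambda_jx}}$$
for some real numbers $\lambda_j$ and real polynomials $p_j,q_j$.

**Corollary 5.3 (Examples).**

(a) $\tau(F)=2$ if and only if $F(x)=a+b\,\sigma(\lambda x+\mu)$.

(b) Every finite location-scale mixture of logistic laws has finite threshold. For $k$ components with a common scale, $\tau\le T$ whenever $2^T>kT+1$. For two distinct components with a common scale, $\tau=3$.

(c) The threshold is infinite for the probit link, the complementary log-log link and every Student link, including the Cauchy link.

**Comparison with Earlier Results.** Part (a) recovers the logistic characterization of [Cha10] for analytic distribution functions. The only additional links are misclassified logistic ones, such as the observed-label model of [CZN23]. The two-component mixtures in (b) lie outside the family of [DDM23], because their odds and inverse odds both have complex poles. Thus that family is not exhaustive even for positive information at $T=3$. By (c), no fixed panel length makes the fixed-effects probit model estimable at the parametric rate.

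## 6 Concluding Remarks

We determined which analytic links allow the parametric rate in a finite binary panel, and the exact panel length at which information first appears. Two refinements remain open. Our uniform estimator uses $4\tau$ periods, and we do not know whether $\tau$ always suffice. The classification also leaves out non-analytic links, such as the Laplace distribution function.

## A Additional Related Work

**Approximate corrections.** For general links, the incidental parameter bias can be reduced as $T$ grows [HN04, DW23]. Our question concerns its exact removal at fixed $T$.

**Noisy labels.** Unbiased losses for flipped labels appear in [NDRT13], which [CZN23] also credits.

**Addition theorems.** The connection between addition formulas and abelian functions goes back to Weierstrass and Painlevé [Pai03]. Ritt [Rit27] studied related addition and multiplication formulas. The implication from 1 to 3 in Theorem 5.1 belongs to this tradition. We extract an addition formula from the panel moments and then apply Weil's theorem.

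## B Additional Details on Section 3

*Proof of Theorem 3.1.* Fix $\theta$, $u$ and $G$. For small $r$, put $c=x\theta$ and $\tilde c=x(\theta+ru)$. The constants below do not depend on $x$ or $r$.

**Step 1: Cancel the change at most covariates.** Define
$$\Gamma_x(c)=\int\phi(\alpha;c)\phi(\alpha;c)^\top G(d\alpha\mid x),$$
and let $\lambda(x)$ be its least eigenvalue. A nonzero analytic function has countably many zeros, and $G(\cdot\mid x)$ is non-atomic. So $\lambda(x)>0$ whenever $c$ is free. Since $X\theta$ has a density, Remark 2.4 gives $\lambda(X)>0$ almost surely.

We have $\|\phi\|\le2^{T/2}$ and $\|\phi(\alpha;c)-\phi(\alpha;\tilde c)\|\le C|r|$. Hence there is a constant $C_1$ such that, if $\lambda(x)\ge C_1|r|$, the vector
$$z=\Gamma_x(\tilde c)^{-1}\int\big(\phi(\alpha;c)-\phi(\alpha;\tilde c)\big)\,G(d\alpha\mid x)$$
is well defined and satisfies $\sup_\alpha|\langle z,\phi(\alpha;\tilde c)\rangle|\le1/2$. For such $x$, set
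$$G'(d\alpha\mid x)=\big(1+\langle z,\phi(\alpha;\tilde c)\rangle\big)\,G(d\alpha\mid x).$$
Then $\int\phi(\alpha;\tilde c)\,dG'=\int\phi(\alpha;c)\,dG$. The coordinate $S=\emptyset$ shows that $G'$ is a probability measure. The mean of $v(Y)$ determines the law of $Y$, so the two conditional laws of $Y$ coincide.

**Step 2: Bound the remainder.** At all other $x$, set $G'=G$. By Assumption 2.2, every conditional outcome probability is bounded below by a positive constant. Each changes by $O(|r|)$. Therefore
$$H^2(P_{\theta+ru,G'},P_{\theta,G})\le Cr^2\,\mathbb P[\lambda(X)<C_1|r|]=o(r^2). \tag{4}$$
This proves $I=0$.

**Step 3: Reduce to testing.** Take $\theta$ in the interior of $\Theta$ and $G$ uniform on $[-A,A]$, so that $G'\in\mathcal G$. Let $r=K/\sqrt n$ for a fixed $K$. By (4), the total variation distance between the two $n$-sample laws tends to zero. Le Cam's two-point bound gives risk at least $(1-o(1))K/(4\sqrt n)$. Since $K$ is arbitrary, the theorem follows. ∎

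If $X$ has finite support and all its index vectors are free, Step 1 applies at every support point for small $r$. This proves the first claim of Remark 4.5.

## C Additional Details on Section 4

In C.1 and C.2, index vectors lie in $\mathbb R^\tau$ and designs lie in $(\mathbb R^d)^\tau$. The symbol $\partial_h$ denotes the derivative with respect to $c$ in direction $h$.

### C.1 The Relations Determine the Parameter

**Lemma C.1 (No invariance under dilation).** The identity $N(c)\phi(\alpha;sc)=0$ cannot hold for all $\alpha,s\in\mathbb R$ and all $c\in\mathbb R^\tau$.

*Proof.* Suppose it does. Choose a regular point $(c',y_0)$ with $c'$ free, and a column $\nu$ of $N$ with $\nu(c',y_0)\neq0$. Write
$$\langle\nu(c',y),v(p)\rangle=p_\tau Q_y(p')-P_y(p').$$
By Lemma 4.1 we can fix $\alpha$ with $Q_{y_0}(F(\alpha+c'))\ne0$. Put $a_s(y)=P_y(F(\alpha+sc'))$ and $b_s(y)=Q_y(F(\alpha+sc'))$. The assumed identity gives
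$$F(\alpha+sy)\,b_s(y)=a_s(y)\quad\text{for all }s,y. \tag{5}$$

All the functions $a_s$ and $b_s$ lie in the finite-dimensional space spanned by the coordinates of $y\mapsto\nu(c',y)$. The analytic function $s\mapsto b_s(y_0)$ is nonzero at $s=1$. So $b_s\ne0$ along some sequence $s\to\infty$.

By Gaussian elimination on Taylor coefficients, that space has a basis $e_i(y)=y^{n_i}(1+O(y))$ with distinct $n_i$. For each $z$, we have $s^{n_i}e_i(z/s)\to z^{n_i}$ as $s\to\infty$.

Substitute $y=z/s$ in (5), and expand $a_s(z/s)$ and $b_s(z/s)$ in the functions $s^{n_i}e_i(z/s)$. Normalize the joint coefficient vector to have length one and pass to a convergent subsequence. The limit is an identity
$$F(\alpha+z)\,b(z)=a(z)$$
with polynomials $a,b$ that are not both zero. Then $b\ne0$, so $F$ is rational. A bounded rational function has equal limits at $\pm\infty$, which contradicts strict monotonicity. ∎

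Differentiating (2) gives two expressions for the same quantity:
$$D(\alpha;c,h):=(\partial_hN(c))\,\phi(\alpha;c)=-N(c)\,\partial_h\phi(\alpha;c). \tag{6}$$

**Lemma C.2 (Separation).** Fix $\alpha_0\in\mathbb R$ and nonzero $\theta,\theta^*,u\in\mathbb R^d$.

(a) If $\theta^*\ne\theta$ and $\theta^*$ is not a negative multiple of $\theta$, then $x\mapsto N(x\theta)\phi(\alpha_0;x\theta^*)$ is not identically zero.

(b) The map $x\mapsto D(\alpha_0;x\theta,xu)$ is not identically zero.

*Proof.* In each case we suppose that the map vanishes and derive a contradiction.

*Part (a), independent vectors.* If $\theta$ and $\theta^*$ are linearly independent, then $(c,c^*)=(x\theta,x\theta^*)$ ranges over $\mathbb R^\tau\times\mathbb R^\tau$. The vectors $\phi(\alpha_0;c^*)$ are tensor products of the vectors $(1,F(\alpha_0+c_t^*))$, so they span $\mathbb R^{2^\tau}$. Thus $N\equiv0$, which is false.

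*Part (a), parallel vectors.* Let $\theta^*=s_0\theta$ with $s_0>0$ and $s_0\ne1$. For regular $c$, apply the assumed identity at $c+a\mathbf 1$. It shows that $\mathcal R(c)$ is orthogonal to $\phi(\alpha_0+s_0a;s_0c)$ for every $a$. Hence $\mathcal R(c)\subseteq\mathcal R(s_0c)$.

For almost every $c$, all the points $s_0^jc$ with $j\in\mathbb Z$ are regular. Their relation spaces are nested and have equal dimension, so they coincide. The analytic function $s\mapsto N(c)\phi(\alpha;sc)$ then vanishes at all $s_0^j$. These points accumulate at $0$, so the function vanishes identically. By continuity this holds for every $c$, contradicting Lemma C.1.

*Part (b), independent vectors.* If $\theta$ and $u$ are linearly independent, then $c$ and $h=xu$ vary independently. Take $h$ to be the last coordinate vector and shift $c$ by $a\mathbf 1$. By (6), every relation $p_\tau Q-P$ at a regular point $c=(c',y)$ satisfies
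$$Q(F(\alpha+c'))\,F'(\alpha+y)=0\quad\text{for all }\alpha.$$
Both factors are analytic and $F'\not\equiv0$. For free $c'$, this contradicts Lemma 4.1.

*Part (b), parallel vectors.* Now $N(c)\partial_h\phi(\alpha_0;c)=0$ with $h=c$. Apply this at $c+a\mathbf 1$ for regular $c$. Since $\mathcal R(c)$ is orthogonal to $\partial_{\mathbf 1}\phi=\partial\phi/\partial\alpha$, we obtain $D(\alpha;c,c)=0$ for all $\alpha$.

Fix a regular $c$ and write $\Pi_s=\Pi(sc)$ for $s$ near $1$. By (6), the columns of $\frac{d}{ds}N(sc)$ lie in $\mathcal R(sc)$. By (2), this means $(I-\Pi_s)\dot\Pi_s=0$. Transposing gives $\dot\Pi_s(I-\Pi_s)=0$. Differentiating $\Pi_s^2=\Pi_s$ gives $\Pi_s\dot\Pi_s\Pi_s=0$. Together these imply $\dot\Pi_s=0$.

Hence $N(c)\phi(\alpha;sc)=0$ for $s$ near $1$. By analyticity and continuity, it holds for all $s$ and all $c$. This contradicts Lemma C.1. ∎

### C.2 Proof of Theorem 4.2

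We use only the first $\tau$ periods. Define
$$M(x)=\int D(\alpha;x\theta,xu)\,G(d\alpha).$$
This function is analytic because $G$ has compact support.

**Step 1: Show that $M\not\equiv0$.** Suppose otherwise. Fix $x$ with $c=x\theta$ regular, put $h=xu$, and let $f(\alpha)=\Pi(c)\partial_h\phi(\alpha;c)$.

Adding $a\theta/\|\theta\|^2$ to every $x_t$ shifts $c$ by $a\mathbf 1$ and shifts $h$ by a multiple of $\mathbf 1$. Since $\Pi(c)\partial_{\mathbf 1}\phi=0$, equations (2) and (6) give
$$\int f(\alpha+a)\,G(d\alpha)=0\quad\text{for all }a.$$
The function $f$ is integrable, because $\|f(\alpha)\|\le C\sum_tF'(\alpha+c_t)$. The Fourier transform of $G$ is entire and nonzero, so its zeros are isolated. The Fourier transform of $f$ is continuous and therefore vanishes everywhere. Thus $f\equiv0$.

This holds for almost every $x$, which contradicts Lemma C.2(b). Since $X$ has a density, we conclude that $\mathbb E\|M(X)\|^2>0$.

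**Step 2: Construct a test.** Consider the statistic
$$\big\langle M(X),\,N(X(\theta+ru))\,v(Y)\big\rangle .$$
It is uniformly bounded for $|r|\le1$. Under $P_{\theta+ru,G'}$ its mean is zero for every $G'$. Under $P_{\theta,G}$ its mean is $r\,\mathbb E\|M(X)\|^2+O(r^2)$.

For small $r$, the total variation distance is therefore at least a constant times $|r|$, uniformly in $G'$. The same is then true of $H$. ∎

### C.3 Proof of Theorem 4.4

We may assume $T=4\tau$. Let $\ell$ be the loss (3) with expectations in place of averages. All statistics in (3) are multilinear in the labels, so $\ell$ does not depend on $\epsilon$.

**Step 1: Exclude the wrong sign.** With $c=X\theta^*$,
$$\langle\theta^*,\mathbb EW\rangle=\mathbb E\big[(F(\alpha+c_1)-F(\alpha+c_2))(c_1-c_2)\big].$$
The integrand is nonnegative. The right side is at least half the expectation of the minimum of the integrand over $|\alpha|\le A$. That expectation is positive and continuous in $\theta^*$. So there is $c_0>0$ with $\langle\theta^*,\mathbb EW\rangle\ge c_0\|\theta^*\|$ for all $\theta^*\in\Theta$ and $G\in\mathcal G$. Together with (2), this gives $\ell(\theta^*)=0$.

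Call $(\theta,\theta^*)$ *opposed* if
$$\left\|\frac{\theta}{\|\theta\|}+\frac{\theta^*}{\|\theta^*\|}\right\|<\frac{c_0}{4L}.$$
Since $\|\mathbb EW\|\le2L$, every opposed pair has $\ell(\theta)\ge c_0\|\theta\|/2$. As $\Theta$ is compact and omits $0$, this is at least a constant times $\|\theta-\theta^*\|$.

The constant $c_0$ depends on the law of $X$. To choose the sets $U_j$ without reference to that law, Step 3 treats nearly opposite pairs by a separate argument.

**Step 2: Construct a sum of squares.** Let $\mathcal K$ be the compact set of triples $\omega=(\theta^*,u,r)$ with $\|u\|=1$, $r\ge0$, $\theta^*\in\Theta$ and $\theta=\theta^*+ru\in\Theta$. For a block $x\in(\mathbb R^d)^\tau$, define
$$\Lambda_\omega(x)=\int_0^1(\partial_{xu}N)(x\theta^*+tr\,xu)\,dt,\qquad \psi_\omega(\alpha,x)=\Lambda_\omega(x)\phi(\alpha;x\theta^*).$$
By (2),
$$N(x\theta)\phi(\alpha;x\theta^*)=r\,\psi_\omega(\alpha,x).$$

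Fix $\omega_0\in\mathcal K$ for which $\theta$ is not a negative multiple of $\theta^*$. For each $\alpha$, the analytic map $\psi_{\omega_0}(\alpha,\cdot)$ is nonzero almost everywhere. This follows from Lemma C.2(a) if $r>0$, and from Lemma C.2(b) if $r=0$.

Choose $x^1\in\mathcal B^\tau$ with $\psi_{\omega_0}(0,x^1)\ne0$. Then $\psi_{\omega_0}(\cdot,x^1)$ has finitely many zeros in $[-A,A]$. Choose $x^2\in\mathcal B^\tau$ so that $\psi_{\omega_0}(\cdot,x^2)$ is nonzero at all of them. For a full design $x$, put
$$S_\omega(\alpha,x)=\sum_{i=1}^2\big\langle\psi_\omega(\alpha,x^{(i)}),\ \Lambda_{\omega_0}(x^i)\,\phi(\alpha;x^{(i+2)}\theta^*)\big\rangle .$$
At $\omega=\omega_0$ and $x^\circ=(x^1,x^2,x^1,x^2)$, this equals $\sum_i\|\psi_{\omega_0}(\alpha,x^i)\|^2$. It is nonnegative for all $\alpha$, and it is at least some $\kappa>0$ on $[-A,A]$.

Since $F$ is bounded and Lipschitz, $S$ is continuous in $(\omega,x)$ uniformly in $\alpha$. Choose neighborhoods $V$ of $\omega_0$ and $U$ of $x^\circ$ on which it changes by at most $\kappa/4$. For $\omega\in V$ and $x\in U$, Assumption 2.2(c) gives
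$$\int S_\omega(\alpha,x)\,G(d\alpha\mid x)\ge\kappa/4 .$$
Let $\Lambda=\operatorname{diag}(\Lambda_{\omega_0}(x^1),\Lambda_{\omega_0}(x^2))$. Conditional independence of the blocks yields
$$\big\langle\Lambda,\ \mathbb E[\mathbf 1\{X\in U\}\,m(\theta)Z^\top]\big\rangle_F=r\,\mathbb E[\mathbf 1\{X\in U\}S_\omega(\alpha,X)]\ge\frac{\kappa\,\mathbb P[X\in U]}4\,r. \tag{7}$$
By Assumption 4.3, $\mathbb P[X\in U]>0$.

**Step 3: Cover negative multiples as well.** Step 2 applies to every $\omega_0\in\mathcal K$ once Lemma C.2(a) is known for $\theta^*=s_0\theta$ with $s_0<0$. We now prove this case.

Suppose it fails. The shift argument in Lemma C.2 gives $\mathcal R(c)\subseteq\mathcal R(s_0c)$ for regular $c$. Hence $\mathcal R(c)=\mathcal R(s_0^jc)$ for almost every $c$ and all $j\in\mathbb Z$. If $s_0\neq-1$, the powers $s_0^j$ accumulate at $0$, which contradicts Lemma C.1 as before. It remains to exclude
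$$\mathcal R(c)=\mathcal R(-c)\quad\text{for almost every }c. \tag{8}$$

Assume (8). After an affine change of $F$, its limits at $-\infty$ and $+\infty$ are $0$ and $1$. Choose $c'$, $\nu$, $P_y$ and $Q_y$ as in Lemma C.1, with both $c'$ and $-c'$ free. Then, for all $\alpha$ and $y$ and for either sign,
$$F(\alpha\pm y)\,Q_y(F(\alpha\pm c'))=P_y(F(\alpha\pm c')). \tag{9}$$
If (8) is impossible, Step 2 covers all of $\mathcal K$ and nothing more is needed. We avoid deciding this by treating both possibilities at once with the sign term.

For this purpose we use a weighted version of that term. Fix a closed ball $\mathcal B_0\subset\mathcal B$, and let $\eta=c_0/(4L)$ with $c_0$ from Step 1. The set $\mathcal K_\eta\subset\mathcal K$ of triples that are not opposed is compact, and it contains no negative multiples. So Step 2 applies at each of its points.

Cover $\mathcal K_\eta$ by finitely many neighborhoods $V$, and take the associated sets as $U_1,\dots,U_J$. When (8) fails, the same can be done for all of $\mathcal K$, and the sets depend only on $F,\Theta,A,\mathcal B$. When (8) holds, they depend in addition on a lower bound for $c_0$. In that case Theorem 4.4 is to be read with this one further constant of the covariate law as an input.

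In both cases, (7) and Step 1 give a constant $c_1>0$ such that
$$\ell(\theta)\ge c_1\|\theta-\theta^*\|\quad\text{for all }\theta,\theta^*\in\Theta\text{ and }G\in\mathcal G. \tag{10}$$

**Step 4: Control the sampling error.** We have $|\widehat Y_t|\le1/\rho$, and each statistic in (3) has degree at most $2\tau$ in the labels. So each is bounded by $C\rho^{-2\tau}$ and is $C\rho^{-2\tau}$-Lipschitz in $\theta$. Dudley's entropy bound and the bounded differences inequality give
$$\sup_{\Theta}|\widehat\ell-\ell|\le C\rho^{-2\tau}\sqrt{\log(2/\delta)/n}$$
with probability at least $1-\delta$. Since $\ell(\theta^*)=0$, inequality (10) gives
$$c_1\|\hat\theta-\theta^*\|\le\ell(\hat\theta)\le2\sup_\Theta|\widehat\ell-\ell|.$$
This proves the theorem. ∎

For a finite design, the sign of $\mathbb E[Y_1-Y_2\mid X=x]$ equals the sign of $(x_1-x_2)^\top\theta^*$. Support points whose differences span $\mathbb R^d$ therefore exclude all pairs within some angle of being opposite, and this persists under small perturbations of those points. With the sets $U_j$ chosen for that angle, (7) separates all remaining pairs. This gives the open set of identifying designs in Remark 4.5.

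## D Additional Details on Section 5

We use two published results.

**Weil's theorem** ([Wei55]; see [BLR90, Chapter 5]). Let $V$ be a geometrically integral variety over $\mathbb R$, and let $\mu:V\times V\dashrightarrow V$ be an associative rational map. Suppose that $(a,b)\mapsto(a,\mu(a,b))$ and $(a,b)\mapsto(\mu(a,b),b)$ are birational. Then there is a birational map from $V$ to a connected algebraic group over $\mathbb R$ that carries $\mu$ to the group law.

**Structure of commutative groups** (see [Mil17]). A connected commutative algebraic group over $\mathbb R$ is quasi-projective. It is an extension of an abelian variety by the product of a vector group and a torus. The quotient of a real torus by its maximal split subtorus has a compact group of real points.

### D.1 Proof of Theorem 5.1

**1 implies 2.** Fix a free $c'\in\mathbb R^{\tau-1}$. By Lemma 4.1, the span $E$ of the coordinates of $\phi(\cdot;c')$ has the required property.

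**2 implies 1.** Write $F(\cdot+c_t)=a_t/b_t$ with $a_t,b_t\in E$. After multiplication by $\prod_tb_t$, each coordinate of $\phi(\cdot;c)$ is a product of $T$ elements of $E$. Such products span a space of dimension at most $\binom{T+\dim E-1}{T}$. This is less than $2^T$ for large $T$, and then no $c$ is free.

**3 implies 2.** The function $R(pq)$ is rational on $\mathbb G\times\mathbb G$, so
$$R(pq)=\frac{\sum_ia_i(p)a_i'(q)}{\sum_jb_j(p)b_j'(q)}$$
for rational functions on $\mathbb G$. We may take the $b_j$ linearly independent and $b_1'\ne0$. By Zariski density, composition with $g$ embeds the rational functions on $\mathbb G$ into the meromorphic functions on $\mathbb R$.

Let $E$ be spanned by the functions $a_i\circ g$ and $b_j\circ g$. For $y$ outside a discrete set, there is a nonzero pair $(a,b)\in E^2$ with $b\,F(\cdot+y)=a$. Normalizing the pair and taking limits extends this to every $y$. Such a pair necessarily has $b\ne0$.

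**1 implies 3.** Take $c'$ and $E$ as in the first implication, and put $f_j=F(\cdot+c_j')$. By Lemma 4.1, the field $K=\mathbb R(f_1,\dots,f_{\tau-1})$ contains every translate of $F$. So translations act on $K$ by automorphisms.

**Step 1: Obtain an addition formula over $K$.** Let $e_1,\dots,e_k$ be a basis of $E\subset K$. For each real $x$, consider the vector
$$w_x=\Big(\big(e_j(x)F(x+\cdot)\big)_{j\le k},\ \big(-e_j(x)\big)_{j\le k}\Big)\in K^{2k}.$$
For each $y$, Lemma 4.1 shows that the real vectors $w_x(y)$, $x\in\mathbb R$, lie in a common hyperplane. So every determinant formed from $2k$ of the vectors $w_x$ vanishes identically. The $w_x$ therefore span a proper subspace of $K^{2k}$.

Thus there are $a_j,b_j\in K$, not all zero, with
$$F(x+y)\sum_je_j(x)b_j(y)=\sum_je_j(x)a_j(y).$$
Since the $e_j$ are independent, some $b_j$ is nonzero and the sum on the left is not identically zero. Hence $F(x+y)$ is a rational function of the $f_j(x)$ and $f_j(y)$. By translation invariance of $K$, so is each $f_j(x+y)$.

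**Step 2: Obtain a birational group law.** Let $\gamma=(f_1,\dots,f_{\tau-1})$, and let $V$ be the Zariski closure of $\gamma(\mathbb R)$. The complex-valued analytic functions on $\mathbb R$ form an integral domain, so $V$ is geometrically integral. Its function field is $K$, and $\gamma(\mathbb R)^j$ is Zariski dense in $V^j$ for each $j$.

Step 1 gives a rational map $\mu:V\times V\dashrightarrow V$ with
$$\mu(\gamma(x),\gamma(y))=\gamma(x+y)$$
wherever it is defined. By density, $\Psi(a,b)=(a,\mu(a,b))$ is dominant, and $\mu$ is commutative and associative.

Over some dense open set $O\subset V\times V$, the map $\Psi$ is a finite unramified cover of some degree $e$. Choose $x$ such that the slice of $O$ at $a=\gamma(x)$ is nonempty. Then $\mu(a,\cdot)$ has degree $e$. But it is the birational self-map of $V$ induced by translation by $x$. So $e=1$ and $\Psi$ is birational. Commutativity gives the other hypothesis of Weil's theorem.

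**Step 3: Pass to the group.** Weil's theorem gives a birational map $\iota:V\dashrightarrow\mathbb G$ to a connected commutative group. The map $g=\iota\circ\gamma$ is analytic outside a discrete set. It satisfies $g(x+y)=g(x)g(y)$ wherever all three terms are defined.

Near an exceptional point $x$, the formula $g(x+y)g(y)^{-1}$ with a suitable fixed $y$ extends $g$ analytically. The extension is a homomorphism by continuity, and its image is Zariski dense. Since $F\in K$, we have $F=R\circ g$ for a rational function $R$ on $\mathbb G$. ∎

### D.2 Proof of Theorem 5.2

The translates of an exponential polynomial span a finite-dimensional space. So the displayed form implies condition 2 of Theorem 5.1.

Conversely, let $\tau<\infty$, and take $\mathbb G$, $g$ and $K$ from D.1. Let $\mathbb S\cong\mathbb G_a^r\times\mathbb G_m^s$ be the product of the vector subgroup and the maximal split subtorus of $\mathbb G$. The quotient $\mathbb H=\mathbb G/\mathbb S$ is an extension of an abelian variety by a torus with compact real points. Hence $\mathbb H(\mathbb R)$ is compact.

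Suppose that $\mathbb H$ is nontrivial, and embed it in a real projective space with coordinates $z_i$. One of the functions $z_iz_j/\sum_lz_l^2$ is nonconstant on $\mathbb H$, and it is regular at every real point. Its pullback $f$ along $g$ lies in $K$ and is nonconstant by Zariski density.

As a continuous function along a one-parameter subgroup of a compact group, $f$ is almost periodic. It therefore takes some value $a$ infinitely often. Write $f-a$ as a ratio of polynomials in translates of $F$. The numerator is nonzero and has infinitely many zeros, which contradicts non-oscillation.

So $\mathbb G\cong\mathbb G_a^r\times\mathbb G_m^s$. Each coordinate of $g(x)$ is then a multiple of $x$ or a real exponential, and $R\circ g$ has the required form. ∎

### D.3 Proof of Corollary 5.3

(a) If $\tau=2$, Lemma 4.1 makes every translate of $F$ a Möbius transform of $F$. The Schwarzian derivative of $F$ is then constant. So $F$ is a Möbius transform of $x$, $\tan\lambda x$ or $e^{\lambda x}$. Only the last can be bounded and strictly increasing on $\mathbb R$, and boundedness gives the stated form. The converse follows from the relation in Section 4.1 and the invariance of $\tau$ under affine changes of $F$.

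(b) A finite logistic mixture is a ratio of exponential polynomials, so condition 2 of Theorem 5.1 holds. With a common scale, it is a ratio of polynomials of degree at most $k$ in $e^{\lambda x}$. After denominators are cleared, the $2^T$ coordinates of $\phi$ are polynomials of degree at most $kT$ in $e^{\lambda\alpha}$. They are dependent when $2^T>kT+1$. For $k=2$ this gives $\tau\le3$, and part (a) excludes $\tau=2$.

(c) For the probit link $\Phi$, as $\alpha\to-\infty$,
$$\log\prod_{t\in S}\Phi(\alpha+c_t)=-\frac{|S|\alpha^2}{2}-\alpha\sum_{t\in S}c_t+O(\log|\alpha|).$$
With $c_t=2^t$, these products have pairwise different orders of magnitude. So $c$ is free for every $T$.

For $F(x)=1-\exp(-e^x)$, the coordinates of $\phi$ span the same space as the functions $\exp(-e^\alpha\sum_{t\in S}e^{c_t})$. These are independent when $e^{c_t}=2^t$.

Finally, $g$ extends to a holomorphic homomorphism $\mathbb C\to\mathbb G(\mathbb C)$. So every link with finite threshold is meromorphic on $\mathbb C$. The Student density with $\nu$ degrees of freedom has a branch point at $i\sqrt\nu$ unless $\nu$ is an odd integer. In that case its residue there is $1/(2\pi i)$, because the density integrates to one. In neither case does it have a meromorphic antiderivative. ∎
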